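# Weighted matroid intersection in O(1/ε) random-order scans

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized $(1-\varepsilon)$-approximation for weighted matroid intersection that makes $O(1/\varepsilon)$ passes over a randomly ordered ground set. The auction algorithm is known to finish within $O(\varepsilon^{-1}\log n+\varepsilon^{-2})$ passes, in any order. Let $r$ be the largest size of a common independent set. Our algorithm stores $r\cdot\mathrm{poly}(\varepsilon^{-1},\log n)$ elements and makes $O(n/\varepsilon)+r\cdot\mathrm{poly}(\varepsilon^{-1},\log n)$ independence queries. Offline, this query bound holds for every input. With the stronger rank oracle, the first term drops offline to $O(n\varepsilon^{-2/3}\log^{4/3}(1/\varepsilon))$. The query bounds are improvements when $n/r$ exceeds a fixed polynomial in $\varepsilon^{-1}$ and $\log n$.

## 1 Stored weight, the remaining gap, and the main statement

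Let $M_i=(E,\mathcal I_i)$, $i\in\{1,2\}$, be matroids on $n$ elements with positive weights $w$. Let $O$ be a heaviest common independent set, and put $\mathrm{OPT}=w(O)$. Theorem 1 of [3] shows that Terao's auction [2] reaches a $(1-5\varepsilon)$-approximation within $O(\varepsilon^{-1}\log(2n)+\varepsilon^{-2})$ scans, using
$$O\big(n\varepsilon^{-1}\log^2(2n)+n\varepsilon^{-2}\log(2n)\big)$$
independence queries.

We run that auction only on a small, growing set $K$ of stored elements. Write $\mathrm{OPT}(K)$ for the optimum inside $K$, and let
$$g=\mathrm{OPT}-\mathrm{OPT}(K).$$
A nearly optimal dual solution for $K$ must leave about $g$ of the weight of $O$ unpaid. A two-query test with a random threshold detects each element with probability close to its unpaid fraction. A phase that takes $K,g$ to $K',g'$ therefore satisfies
$$\mathbb E\big[w(O\cap K')-w(O\cap K)\big]\ \ge\ \mathbb E[g']-5\varepsilon\,\mathrm{OPT}.\tag{1}$$
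The left sides add up to at most $\mathrm{OPT}$, so $1/\varepsilon$ phases suffice. The random order serves to keep $K$ small.

**Theorem 1.** *There is an absolute constant $c$ with the following property. Let $\varepsilon=1/k$ for an integer $k\ge100$, and put $L=\varepsilon^{-1}\log(2n)$. In each setting below, a randomized algorithm returns a common independent set that has weight at least $(1-40\varepsilon)\mathrm{OPT}$ with probability at least $2/3$.*

*(a) The elements arrive in one uniformly random order, repeated in every pass. The algorithm makes at most $2\varepsilon^{-1}+1$ passes, stores $O(rL^c)$ elements and numbers, and uses*
$$O\big(n\varepsilon^{-1}+rL^c\big)$$
*independence queries. Offline, the same query bound holds without any assumption on the order.*

*(b) The input is available offline through rank oracles. The number of queries is*
$$O\big(n\varepsilon^{-2/3}\log^{4/3}(1/\varepsilon)+rL^c\big).$$

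A ratio $1-\eta$ is obtained with $k=\max\{100,\lceil40/\eta\rceil\}$.

Part (a) removes both the factor $\log n$ and the term $\varepsilon^{-2}$ from the scan bound of [3]. For $n\ge rL^c$ it uses $O(n/\varepsilon)$ queries. In the same range, part (b) has a sublinear dependence on $1/\varepsilon$.

The theorem does not supersede [3] in every respect. The auction is deterministic, accepts any order, and uses less memory. Its query bound is also better than ours when $n$ is close to $r$. We have not optimized $c$, and we prove no lower bound.

The closest earlier result is Quanrud's adaptive sparsification [6], which builds on Assadi's matching algorithm [5]. It takes $O(\varepsilon^{-1}\log n)$ passes in any order, and its query bound has a term $n\varepsilon^{-1}\log n$. The unweighted bound of Blikstad and Tu [7] inherits this term. Huang and Kobayashi [1] obtain $O(\varepsilon^{-2})$ passes without weights, and $O(n\varepsilon^{-1}\log n)$ rank queries with weights. For matching, Ahn and Guha [8] obtain $O(1/\varepsilon)$ passes with polynomially superlinear memory.

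Several ingredients are borrowed. Accumulating violated constraints and doubling sampling weights both go back to Clarkson [4], and our training pass adapts the reweighting of [5, 6]. Training on a random prefix and then keeping the exceptional elements follows Bernstein [9] and Huang and Sellier [10]. Part (b) uses the rank-oracle binary search of [11]. It also uses regularization to stabilize solutions under monotone changes, as is done for decremental matching in [12, 13].

## 2 The algorithm and the properties it needs

Logarithms are natural unless a base is shown, and "poly" denotes a quantity bounded by $L^{O(1)}$. We write $f(S)=\sum_{e\in S}f(e)$ and $x^+=\max\{x,0\}$.

### 2.1 Weight classes

An initial pass counts the elements and finds the largest weight $W$ of an element that is a loop in neither matroid. If there is no such element, return the empty set. The same pass greedily builds a maximal common independent set, which has size at least $r/2$. Round twice its size up to a power of two, and call the result $\bar r$. Then $r\le\bar r<4r$, so only two values of $\bar r$ can occur, whatever the order.

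Truncate both matroids to rank $\bar r$. This preserves all common independent sets. Ignore loops and elements lighter than $\varepsilon W/\bar r$; any pass can recognize these with two queries per element. Round each remaining weight down to a number $\omega_j=W(1+\varepsilon)^{-j}$. The optimum shrinks by a factor no worse than $1-2\varepsilon$, and there are $J=\mathrm{poly}$ possible classes $E_j=\{e:w(e)=\omega_j\}$.

From here on, $E$, $M_i$, $w$, $O$ and $\mathrm{OPT}$ refer to the modified instance, while $n$ remains the length of the stream.

### 2.2 Duals and threshold tests

Take $B\in\mathcal I_i$ with nonnegative labels, and let $B_{\ge t}$ consist of its elements with label at least $t$. These data define a *price function* $f:E\to\mathbb R_{\ge0}$ for $M_i$ by
$$f(e)\ge t\iff e\in\operatorname{span}_i(B_{\ge t})\qquad(t>0).$$
Its *cost* is the sum of the labels. We use four facts.

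**(i)** For $I\in\mathcal I_i$, the sum $f(I)$ is at most the cost. This follows by integrating $|\{e\in I:f(e)\ge t\}|\le|B_{\ge t}|$ over $t$.

**(ii)** One independence query decides whether $f(e)\ge t$. One rank query decides whether this holds for every element of a given set.

**(iii)** Given $x:K\to\mathbb R_{\ge0}$, the greedy algorithm uses $|K|$ queries to produce a price function $f$ with $f\ge x$ on $K$ and cost $\max\{x(I):I\subseteq K,\ I\in\mathcal I_i\}$. Indeed, label the greedy basis by $x$. Each element of $K$ is then spanned by basis elements that are at least as heavy.

**(iv)** (The auction [2], in the form given by Theorem 1 and Section 3 of [3].) Consider two loopless matroids on $N$ elements with weights $x\ge0$, and let $0<\eta\le1/2$. With $O(N\eta^{-2}\log^2(2N))$ independence queries, a deterministic algorithm finds a common independent set $X$ and functions $q,p\ge0$ such that $q+p\ge x$ and
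$$x(X)\ge(1-\eta)\Big(\max_{I\in\mathcal I_1}q(I)+\max_{I\in\mathcal I_2}p(I)\Big).$$
Here $q,p$ are the utilities and prices at a boundary where the certificate of [3] holds. Evaluating them at every boundary takes $O(N\log(2N))$ queries per auction phase, which fits within the bound.

A *dual* is a pair $y=(q,p)$ of price functions for $M_1$ and $M_2$, respectively. Its total cost is $D(y)$, and it is stored using at most $2\bar r$ labelled elements. It *covers* $e$ if $q(e)+p(e)\ge w(e)$.

Let $\Theta=\{\varepsilon,2\varepsilon,\dots,1-\varepsilon\}$. For $\theta\in\Theta$, an element $e$ *fails the test* $(y,\theta)$ if
$$q(e)<\theta w(e)\quad\text{and}\quad p(e)<(1-\theta)w(e).$$
A test takes two queries. Let $\operatorname{Miss}(y)$ be the set of elements that fail for at least one $\theta\in\Theta$. Covered elements never belong to this set.

The real numbers $\theta$ satisfying both inequalities form an open subinterval of $(0,1)$ of length
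$$v_y(e)=\big(1-(q(e)+p(e))/w(e)\big)^+.$$
This interval contains at least $kv_y(e)-1$ points of $\Theta$. Hence, for uniform $\theta\in\Theta$,
$$\Pr[e\text{ fails }(y,\theta)]\ge v_y(e)-\varepsilon.\tag{2}$$

### 2.3 One phase

Set
$$m=k\lceil\log_2(2n)\rceil,\qquad H=2kJ\bar r\log(n+1)+\log(100km),\qquad s=20k^4m^4H.$$
Thus $s\le r\cdot\mathrm{poly}$. If $n\le s$, storing the whole instance and applying (iv) with $\eta=\varepsilon$ proves the theorem. Otherwise put
$$h=\lfloor\log_2(n/s)\rfloor,\qquad b=\lfloor n/(k^2m^2)\rfloor.$$
Then $0\le h\le\varepsilon m$ and $n/b\le2k^2m^2$. Let $S_1,\dots,S_m$ be the first $m$ consecutive segments of length $b$ in the stream.

Start with $K=\varnothing$. Each phase builds a new list of duals $y_1,\dots,y_m$. Within a phase, define
$$a_i(e)=|\{j\le i:e\in\operatorname{Miss}(y_j)\}|,\qquad u_i(e)=2^{\min\{a_i(e),h\}}.$$
These numbers are computed when needed, with at most $2km$ queries. A phase has two passes.

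1. **Training.** For $i=1,\dots,m$, pick each $e\in S_i\cap E$ independently with probability $u_{i-1}(e)/2^h$, and add the picked elements to $K$. Then compute a dual $y_i$ such that
$$y_i\text{ covers }K,\qquad D(y_i)\le\mathrm{OPT}(K)+3\varepsilon\,\mathrm{OPT}.\tag{3}$$
2. **Testing.** Draw $i\in\{1,\dots,m\}$ and $\theta\in\Theta$ uniformly and independently. Apply the test $(y_i,\theta)$ to every $e\in E$. If $e$ fails, compute $a_m(e)$, and add $e$ to $K$ when $a_m(e)\ge h$.

After $k$ phases, apply (iv) to $K$ with $\eta=\varepsilon$ and return the resulting set.

For part (a), facts (iv) and (iii) with $\eta=\varepsilon$ supply (3). Part (b) chooses its duals differently. Sections 3 and 4 hold for any choice satisfying (3).

## 3 The storage bound from a random prefix

**Lemma 2.** *With probability at least $0.97$, the final set $K$ has size $O(kms)$, and every dual computed in training satisfies*
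$$|\operatorname{Miss}(y_i)|\le\frac{n}{k^2m}+4s.\tag{4}$$

*Proof.* The set $\operatorname{Miss}(y)$ is determined by the flats $\{q\ge\theta\omega_j\}$ and $\{p\ge(1-\theta)\omega_j\}$. There are at most $2kJ$ of these, each spanned by at most $\bar r$ elements. For a fixed value of $\bar r$, the family $\mathcal A$ of all possible sets $\operatorname{Miss}(y)$ is therefore independent of the order and satisfies
$$|\mathcal A|\,e^{-H}\le\frac1{100km}.\tag{5}$$

We first use the random order. For $i\le m$, consider all sets
$$Z=\{e\in A_i:e\text{ belongs to exactly }a\text{ of }A_1,\dots,A_{i-1}\},$$
where $A_1,\dots,A_i\in\mathcal A$ and $0\le a<i$. We claim that, with probability at least $0.99$, all of them satisfy
$$|Z|\le4k^2m^2\,|Z\cap S_i|+16k^2m^3H.\tag{6}$$
Only the case $|Z|>16k^2m^3H$ needs attention. There, the mean of $|Z\cap S_i|$ is $|Z|b/n\ge8mH$. The Chernoff bound remains valid without replacement [14], so the intersection is below half its mean with probability at most $e^{-mH}$. Otherwise (6) holds. There are at most $m^2|\mathcal A|^m$ pairs $(i,Z)$ for each of the two values of $\bar r$. By (5), the total failure probability is at most $2m^2(100km)^{-m}\le0.01$.

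Next we use the sampling coins. Condition on the order and on the history before a training step $i$. A fixed $A\in\mathcal A$ with $u_{i-1}(A\cap S_i)\ge2^hH$ contains no picked element with probability at most $e^{-H}$. The set $\operatorname{Miss}(y_i)$ contains no picked element, because $y_i$ covers $K$. By (5), with probability at least $0.99$, all $km$ training steps satisfy
$$u_{i-1}\big(\operatorname{Miss}(y_i)\cap S_i\big)<2^hH.\tag{7}$$

Assume (6) and (7). In a step $i$, put $Z_a=\{e\in\operatorname{Miss}(y_i):a_{i-1}(e)=a\}$. Then
$$u_i(E)-u_{i-1}(E)=\sum_{a<h}2^a|Z_a|\le2^h\big(4k^2m^2H+16k^2m^3H\big)\le\frac{2^hs}{k^2m}\le\frac n{k^2m}.$$
Since $u_0(E)\le n$, we have $u_i(E)\le2n$ throughout each phase. Also $2^h>n/(2s)$, so at most $4s$ elements have $a_m(e)\ge h$. Every other element of $\operatorname{Miss}(y_i)$ contributes at least one to the displayed increase. This proves (4), and it shows that a testing pass stores at most $4s$ elements.

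Finally, a training step that starts with $u_{i-1}(E)\le2n$ picks at most $4s$ elements in expectation. By Markov's inequality, all such steps together pick at most $400kms$ elements with probability at least $0.99$. Under (6) and (7), every step is of this kind. ∎

On the event of Lemma 2, computing the counts $a_i(e)$ over the whole execution takes at most
$$k\cdot2km\cdot\Big(mb+\frac n{k^2m}+4s\Big)=O(n)+r\cdot\mathrm{poly}\tag{8}$$
queries.

## 4 One summation of the stored optimal weight

Let $K_t$ be the stored set after $t$ phases, and put $g_t=\mathrm{OPT}-\mathrm{OPT}(K_t)$. The sequence $g_t$ is nonnegative and nonincreasing.

**Lemma 3.** *For every fixed order,*
$$\mathbb E\sum_{t=1}^kg_t\le6\,\mathrm{OPT}.\tag{9}$$

*Proof.* Consider the phase from $K_t$ to $K_{t+1}$, and condition on the history through its training pass. Let $K^+$ be the stored set at that moment, and put $v(e)=\frac1m\sum_iv_{y_i}(e)$. For each $y_i=(q,p)$ we have $w(e)\le q(e)+p(e)+v_{y_i}(e)w(e)$. Sum over $O$, apply (i) and (3), and average over $i$. This gives
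$$\sum_{e\in O}v(e)w(e)\ge\mathrm{OPT}-\mathrm{OPT}(K^+)-3\varepsilon\,\mathrm{OPT}.\tag{10}$$

We check that each element enters $K_{t+1}\setminus K_t$ with conditional probability at least $v(e)-2\varepsilon$.

- If $e\in K_t$, every $y_i$ covers it, and $v(e)=0$.
- If $e\in K^+\setminus K_t$, the probability is one.
- If $e\notin K^+$ and $a_m(e)\ge h$, it is stored whenever it fails the test. By (2), this has probability at least $v(e)-\varepsilon$.
- If $e\notin K^+$ and $a_m(e)<h$, then (2) gives $v_{y_i}(e)\le\varepsilon$ for all but at most $h$ indices. Hence $v(e)\le\varepsilon+h/m\le2\varepsilon$.

Multiply by $w(e)$ and sum over $O$. Together with (10) and $K^+\subseteq K_{t+1}$, this proves (1). Summing (1) over the $k$ phases yields
$$\mathrm{OPT}\ge\mathbb E\,w(O\cap K_k)\ge\mathbb E\sum_{t=1}^kg_t-5\,\mathrm{OPT}.\qquad∎$$

*Proof of Theorem 1(a).* Monotonicity and (9) give $\mathbb E g_k\le6\varepsilon\mathrm{OPT}$. Thus $g_k\le36\varepsilon\mathrm{OPT}$ with probability at least $5/6$. In that case the ratio on the original instance is at least
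$$(1-2\varepsilon)(1-36\varepsilon)(1-\varepsilon)\ge1-40\varepsilon.$$

There are $2k+1$ passes. The initial pass, the threshold tests and the loop checks use $O(kn)$ queries. On the event of Lemma 2 we have $|K|\le r\cdot\mathrm{poly}$. The memory and the cost of all calls to (iii) and (iv) are then $r\cdot\mathrm{poly}$, and (8) accounts for the remaining queries.

If a resource bound is about to be exceeded, stop and return the empty set. The total failure probability is at most $1/6+0.03<1/3$. An offline algorithm generates the random order itself. ∎

Only the segments $S_1,\dots,S_m$ needed to be random. They occupy less than an $\varepsilon^2$ fraction of the stream. The other elements may follow in any order, and that order may change between passes.

## 5 Fewer rank queries from stable duals

If we can predict which of the two matroids lets an element pass its test, rank queries can confirm many predictions at once. We now choose duals that change slowly enough for old answers to serve as predictions.

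### 5.1 A regularized dual

Offline, shuffle the elements and delete the ignored ones once. Let $U$ be twice the weight of the weighted greedy common independent set. It takes $O(n)$ queries to compute, and $\mathrm{OPT}\le U\le2\mathrm{OPT}$. Put $\lambda=\varepsilon U$. For a dual $y=(q,p)$, define
$$z_y(e)=\big(1-p(e)/w(e)\big)^+,\qquad F_y(\theta)=\{e:z_y(e)\le\theta\}.$$
Thus $F_y(\theta)$ consists of the elements with $p(e)\ge(1-\theta)w(e)$.

A dual satisfying (3) has cost at most $2U$. For such a dual, $F_y(\theta)\cap E_j$ is the intersection of $E_j$ with a flat of $M_2$ of rank at most
$$d_j=\min\{\bar r,\lfloor2kU/\omega_j\rfloor\}\ge1.$$
From each nonempty class $E_j$, draw
$$N_j=\big\lceil k^2\big(2d_j\log(n+1)+\log(100J)\big)\big\rceil$$
uniform samples with replacement. Each draw gives mass $|E_j|/(nN_j)$ to the chosen element. Let $\mu$ be the resulting measure and $R$ its support. Then
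$$\mu(R)\le1,\qquad|R|\le r\cdot\mathrm{poly},\qquad w(R)\le U\cdot\mathrm{poly}.\tag{11}$$

There are at most $(n+1)^{2d_j}$ pairs of flats of rank at most $d_j$. For each pair, Hoeffding's inequality [14] bounds by $e^{-2N_j\varepsilon^2}$ the probability that the sample underestimates the density of their symmetric difference in $E_j$ by more than $\varepsilon$. Take a union bound and sum over classes. With probability at least $0.99$,
$$|F_y(\theta)\triangle F_{y'}(\theta)|\le n\,\mu\big(F_y(\theta)\triangle F_{y'}(\theta)\big)+\varepsilon n\tag{12}$$
holds for all $\theta\in\Theta$ and all duals $y,y'$ of cost at most $2U$.

Write $\|z\|^2=\sum_{e\in R}\mu(e)z(e)^2$. For $K\subseteq E$ and $z\in[0,1]^R$, form an *auxiliary instance* by adding to $K$ a new element $e^*$ for each $e\in R$. This element is a coloop in the first matroid, is a parallel copy of $e$ in the second, and has weight $(1-z(e))w(e)$. Let $\varphi_K(z)$ be the optimum of this instance, and set
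$$\Phi_K(z)=\varphi_K(z)+\lambda\|z\|^2,\qquad V(K)=\min_{z\in[0,1]^R}\Phi_K(z).$$
The function $\varphi_K$ is a maximum of affine functions, so it is convex. It is nondecreasing in $K$, and hence so is $V(K)$. Moreover $\varphi_K(z)\ge\mathrm{OPT}(K)$, with equality at $z\equiv1$. Therefore
$$\mathrm{OPT}(K)\le V(K)\le\mathrm{OPT}(K)+\lambda.\tag{13}$$

Call a dual $y$ *balanced for* $K$ if it covers $K$ and
$$D(y)+\lambda\|z_y\|^2\le V(K)+\varepsilon\lambda.$$
Appendix A computes such a dual with $(|K|+|R|)\cdot\mathrm{poly}$ queries. By (13) and $(1+\varepsilon)\lambda\le3\varepsilon\mathrm{OPT}$, it satisfies (3). For part (b), every training step uses a balanced dual.

**Lemma 4.** *If $K\subseteq K'$, and $y,y'$ are balanced for $K,K'$ respectively, then*
$$\|z_y-z_{y'}\|\le2\sqrt\varepsilon+\sqrt{\big(V(K')-V(K)\big)/\lambda}.$$

*Proof.* Any dual $\tilde y=(q,p)$ that covers $K$ satisfies $\varphi_K(z_{\tilde y})\le D(\tilde y)$. To see this, take a feasible auxiliary set consisting of $I\subseteq K$ and the copies of $Z\subseteq R$. Then $I\in\mathcal I_1$, $I\cap Z=\varnothing$, and $I\cup Z\in\mathcal I_2$. Its weight is at most $q(I)+p(I\cup Z)$, which is at most $D(\tilde y)$ by (i).

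Both $y$ and $y'$ cover $K$. Consequently
$$\Phi_K(z_y)\le V(K)+\varepsilon\lambda,\qquad\Phi_K(z_{y'})\le V(K')+\varepsilon\lambda.$$
Let $z^*$ minimize $\Phi_K$. Strong convexity gives $\lambda\|z-z^*\|^2\le\Phi_K(z)-V(K)$ for every $z\in[0,1]^R$. Apply this to $z_y$ and $z_{y'}$, and use the triangle inequality. ∎

### 5.2 Checking predictions in groups

Number the phases $t=0,\dots,k-1$, and let $(y^t,\theta_t)$ be the test used in phase $t$. Divide the phases into consecutive blocks of length
$$\tau=\lceil(k/\log k)^{1/3}\rceil,$$
the last possibly shorter. Let $\hat y^t$ be the dual tested in the first phase of the block containing $t$. Once per block, record for every element the thresholds $\theta$ with $e\in F_{\hat y^t}(\theta)$. These sets are nested, so binary search takes $O(\log k)$ queries per element.

In phase $t$, predict $p(e)\ge(1-\theta_t)w(e)$ for $e\in F_{\hat y^t}(\theta_t)$, and predict $q(e)\ge\theta_tw(e)$ for every other element. Here $(q,p)=y^t$. Partition the elements into at most $n/k+2J$ groups of size at most $k$, each having one weight and one type of prediction.

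By (ii), one rank query checks a group. Repeatedly halving the groups that fail finds all wrong predictions, with $O(\log k)$ queries for each. One further query completes the test of each such element. The testing pass thus has exactly the outcome specified in Section 2.3.

An element with a wrong prediction either fails the test or lies in
$$\Delta_t=F_{y^t}(\theta_t)\triangle F_{\hat y^t}(\theta_t).$$
On the events (4) and (12), the records and tests therefore take
$$O\Big(n\log k\cdot\Big(1+\frac k\tau+\sum_t\mu(\Delta_t)\Big)\Big)+r\cdot\mathrm{poly}\tag{14}$$
queries in total.

### 5.3 Summing the movement

*Proof of Theorem 1(b).* Fix the order and the sample $R$. The threshold $\theta_t$ is independent of $y^t$ and $\hat y^t$. An interval of length $x$ contains at most $kx+1$ of the $k-1$ thresholds. Cauchy–Schwarz and $\mu(R)\le1$ give
$$\mathbb E\,\mu(\Delta_t)\le2\,\mathbb E\|z_{y^t}-z_{\hat y^t}\|+2\varepsilon.\tag{15}$$

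Let the blocks start at $t_\ell=\ell\tau$ for $0\le\ell<B$, and put $t_B=k$. Define
$$\delta_\ell=\big(V(K_{t_{\ell+1}})-V(K_{t_\ell})\big)/\lambda.$$
The duals tested in block $\ell$ are balanced for nested sets between $K_{t_\ell}$ and $K_{t_{\ell+1}}$. By Lemma 4, the norm in (15) is at most $2\sqrt\varepsilon+\sqrt{\delta_\ell}$. In block $0$ we use the trivial bound $1$ instead.

By (13), $V(K_k)-V(K_t)\le g_t+\lambda$. Summation by parts and the monotonicity of $g_t$ give
$$\sum_{\ell=1}^{B-1}\ell\,\delta_\ell=\sum_{\ell=1}^{B-1}\frac{V(K_k)-V(K_{t_\ell})}\lambda\le\sum_{\ell=1}^{B-1}\Big(\frac{g_{\ell\tau}}\lambda+1\Big)\le\frac1\tau\Big(\sum_{t=1}^k\frac{g_t}\lambda+k\Big).$$
Since $\mathrm{OPT}/\lambda\le k$, Lemma 3 bounds the expectation of the right side by $7k/\tau$. Cauchy–Schwarz and Jensen's inequality now imply
$$\mathbb E\sum_{\ell=1}^{B-1}\sqrt{\delta_\ell}\le\Big(\sum_{\ell=1}^{B-1}\frac1\ell\Big)^{1/2}\Big(\mathbb E\sum_{\ell=1}^{B-1}\ell\,\delta_\ell\Big)^{1/2}=O\Big(\sqrt{\frac{k\log k}\tau}\Big).$$
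Summing (15) over the phases, we obtain
$$\mathbb E\sum_t\mu(\Delta_t)=O\big(\tau+\sqrt k+\sqrt{k\tau\log k}\big)=O\big(k^{2/3}\log^{1/3}k\big).$$

With probability at least $0.99$, the sum is at most $100$ times its expectation. Also $k/\tau=O(k^{2/3}\log^{1/3}k)$. Hence (14) is $O(nk^{2/3}\log^{4/3}k)+r\cdot\mathrm{poly}$. By (8), (11), Lemma 2 and Appendix A, all other steps use $O(n)+r\cdot\mathrm{poly}$ queries.

The approximation argument of Section 4 applies unchanged. Enforcing the query budget as before, the total failure probability is at most $1/6+0.03+0.01+0.01<1/3$. ∎

## A Computing a balanced dual

We minimize $\Phi_K$ by projected subgradient descent, using the auction for approximate subgradients. Put
$$G=w(R)+U,\qquad\eta=\frac{\varepsilon\lambda}{4G},\qquad\sigma(e)=w(e)+2\lambda\mu(e)\quad(e\in R).$$
Then $\varphi_K\le G$ and $\sigma(R)\le G$. By (11), $1/\eta\le\mathrm{poly}$.

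**Approximate subgradients.** Given $z$, apply (iv) with accuracy $\eta$ to the auxiliary instance, and let $X$ be the returned set. Define
$$\gamma(e)=2\lambda\mu(e)z(e)-w(e)\,\mathbf 1[e^*\in X],$$
so that $|\gamma(e)|\le\sigma(e)$. The weight of $X$ is an affine function of the parameter. It is everywhere at most $\varphi_K$, and at $z$ it is at least $\varphi_K(z)-\eta G$. Hence
$$\Phi_K(z')\ge\Phi_K(z)+\langle\gamma,z'-z\rangle-\eta G\qquad(z'\in[0,1]^R),\tag{16}$$
where $\langle\cdot,\cdot\rangle$ is the ordinary dot product.

**Descent.** Start at $z=0$ and take $T=\lceil\eta^{-2}\rceil$ steps. Each step replaces $z(e)$ by $z(e)-\eta\gamma(e)/\sigma(e)$, clipped to $[0,1]$. Let $z^*$ minimize $\Phi_K$. The quantity $\Psi=\sum_e\sigma(e)(z(e)-z^*(e))^2$ lies in $[0,G]$, and one step takes it to
$$\Psi'\le\Psi-2\eta\langle\gamma,z-z^*\rangle+\eta^2G.$$
The average of $\langle\gamma,z-z^*\rangle$ over the steps is thus at most $G/(2\eta T)+\eta G/2\le\eta G$. By (16) and convexity, the average $\bar z$ of the $T$ evaluated points satisfies
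$$\Phi_K(\bar z)\le V(K)+2\eta G.$$

**Removing the copies.** Apply (iv) once more at $\bar z$, obtaining $q',p'$ on the auxiliary instance. Let $Q'$ and $P'$ be their maxima over the respective independent sets. Then
$$Q'+P'\le\varphi_K(\bar z)/(1-\eta)\le\varphi_K(\bar z)+2\eta G.$$
Let $x_1$ be the restriction of $q'$ to $K$. For $e\in K\cup R$, let $x_2(e)$ be the larger of $p'(e)$ and $p'(e^*)+q'(e^*)$, reading an undefined term as zero. Apply (iii) to $x_1$ and $x_2$ to obtain a dual $y=(q,p)$.

Put $C=\sum_{e\in R}q'(e^*)$. The copies are coloops in the first matroid, so $q$ has cost $Q'-C$. For an $M_2$-independent subset of $K\cup R$, represent each element $e$ by $e$ or $e^*$, choosing one that is present and attains $x_2(e)$. The representatives are independent in the second auxiliary matroid, so $p$ has cost at most $P'+C$. Thus $D(y)\le Q'+P'$.

The dual $y$ covers $K$. On $R$ it satisfies $p(e)\ge(1-\bar z(e))w(e)$, and hence $0\le z_y\le\bar z$. Therefore
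$$D(y)+\lambda\|z_y\|^2\le\Phi_K(\bar z)+2\eta G\le V(K)+4\eta G=V(K)+\varepsilon\lambda.$$
So $y$ is balanced. The $T+1$ auction calls and the two greedy computations use $(|K|+|R|)\cdot\mathrm{poly}$ independence queries.
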